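\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tod}{\xrightarrow{\mathcal{D}}}

\title{A Short Proof of the Limit Theorems for\\ Rebalancing Targeting Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Response-adaptive randomization can steer a clinical trial towards a target allocation that depends on unknown treatment effects. Yagouti, Degenne and Kaufmann (2026) introduced a large class of such designs for $K\ge2$ treatments, the $\alpha$-Rebalancing Targeting Strategies ($\alpha$RTS), and established strong consistency, iterated-logarithm rates and asymptotic normality with the efficient covariance. We give a short proof of these results, assuming only finite variances. It rests on one pathwise estimate: up to $O(\log n/n)$, the share of an arm at time $n$ is at most its estimated target at an earlier time $\ell_n$, where $\ell_n/n\to1$. Each limit theorem for the allocation then follows from its classical counterpart for sums of i.i.d.\ variables. The proof needs one derivative of the target instead of two, and it covers forced exploration at any sublinear rate.
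\end{abstract}

\section{Introduction}

The best way to divide the patients of a clinical trial between treatments usually depends on the response distributions, which are unknown. A response-adaptive randomization (RAR) procedure estimates the desired proportions during the trial and biases the next assignment towards them. One wants the realized proportions to converge to the target and to fluctuate around it as little as possible.

The subject goes back to the biased coin of \citet{Efron71}, whose target is fixed. \citet{HZ04} analyzed doubly adaptive biased coins for estimated targets, and \citet{HRZ06} found a lower bound on the asymptotic variance of the proportions. For two arms, the bound is attained by the ERADE design of \citet{HZH09}, whose analysis introduced the last time at which an arm is under-sampled. \citet{AHZ25} extended ERADE to several arms, and the analysis has since been adapted to composite endpoints \citep{Muk26} and nonparametric targets \citep{BFZ26}. \citet{Zhang26} treats a wider class of efficient designs through stochastic approximation, Gaussian approximation and Gaussian comparison, assuming moments of order $2+\varepsilon$.

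We are concerned with the main results of \citet[Theorems 4.1 and 4.2]{YDK26}. They state that the guarantees of ERADE hold, under second moments, for every design that damps over-sampled arms by a factor $\alpha<1$. The proof follows \citet{HZH09} and uses nine lemmas, together with the strong law, the law of the iterated logarithm and the central limit theorem for martingales. Most of the work goes into bounding the increment of an auxiliary process between the last under-sampling time $\ell_n$ and $n$, wherever $\ell_n$ may lie in $[0,n]$. This is done with a second-order expansion of the target, a decomposition of the increments of the estimator and a dyadic maximal inequality.

\paragraph*{Contributions}
We show that this work can be avoided by locating $\ell_n$ first. One inequality, which uses only that the estimated targets converge to a positive limit, shows both that $\ell_n/n\to1$ and that the share of the arm exceeds its estimated target at time $\ell_n$ by at most $O(\log n/n)$ (Lemma~\ref{lem:lag}). Consistency and the almost sure rates follow at once. The random-index argument of \citet{Anscombe52}, which gives the normality of the estimator at time $n$, applies unchanged at time $\ell_n$ and has the same leading term there. Efficiency therefore needs no further estimate. The full proof consists of Appendix~\ref{app:rts} and the standard Lemma~\ref{lem:walks}, and it relies only on the textbook facts listed in Appendix~\ref{app:tech}.

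Several ingredients are borrowed. The time $\ell_n$ comes from \citet{HZH09}. The observation that the estimator converges under any design is used there and in \citet{HZ04}. We pass from one-sided to two-sided bounds by summing over arms, as \citet{YDK26} do. The reduction of adaptively collected responses to i.i.d.\ sequences is due to \citet{Doob36} and, for several arms, to \citet{MP00}, who used it to obtain the normality of estimators. Our proof of Lemma~\ref{lem:anscombe} is the usual proof of Anscombe's theorem \citep{Renyi57}. What we add is Lemma~\ref{lem:lag} and the way the theorems are deduced from it.

\paragraph*{Outline}
Sections~\ref{sec:model} and~\ref{sec:rts} recall the model and the designs. Section~\ref{sec:main} states the theorems and the two lemmas behind them. Section~\ref{sec:fe} deals with forced exploration. Complete proofs are in the appendices.

\section{Model, Notation, and Assumptions}\label{sec:model}

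We work in the setting of \citet{YDK26}, with $K\ge2$ arms indexed by $[K]=\{1,\dots,K\}$.

\paragraph*{Arms and responses}
Let $X_{m,k}$ be the indicator that patient $m$ receives arm $k$, so that $\sum_kX_{m,k}=1$, and let $N_{n,k}=\sum_{m\le n}X_{m,k}$. The response of patient $m$ to arm $k$ is $\xi_{m,k}$, with mean $\theta_k$. We write $X_m$, $N_n$, $\xi_m$ and $\Theta$ for the corresponding vectors. The vectors $\xi_m$ are i.i.d.

\paragraph*{RAR procedures}
Let $\F_m=\sigma(X_i,\xi_i: i\le m)$. A procedure is described by its allocation probabilities
\[
p_{m+1,k}=\Prob(X_{m+1,k}=1\mid\F_m).
\]
As always, patients are assigned before they respond: $\xi_{m+1}$ is independent of $\F_m\vee\sigma(X_{m+1})$.

\paragraph*{Targets}
A target function is a map $\rho$ from a set $\mathcal H\subseteq\mathbb R^K$ to the set of probability vectors on $[K]$. The target allocation is $v=\rho(\Theta)$.

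\paragraph*{Notation}
We use the norm $\|x\|=\sum_k|x_k|$. Constants in almost sure $O(\cdot)$ bounds may be random, and so may the threshold in ``for all large $n$''. We write $Y_n=o_P(a_n)$ when $Y_n/a_n\to0$ in probability.

\section{$\alpha$-Rebalancing Targeting Strategies ($\alpha$RTS)}\label{sec:rts}

\paragraph*{Sequential estimation}
Fix constants $\theta_{0,k}$. After $m$ patients, the parameters and the target are estimated by
\begin{equation}\label{eq:est}
\hat\theta_{m,k}=\frac{\theta_{0,k}+\sum_{i\le m}X_{i,k}\xi_{i,k}}{N_{m,k}+1},
\qquad \hat\Theta_m=(\hat\theta_{m,k})_{k\in[K]},
\qquad \hat\rho_m=\rho(\hat\Theta_m).
\end{equation}

\begin{definition}[\citealp{YDK26}]
Let $\alpha\in[0,1)$. A RAR procedure is an $\alpha$RTS if, after a burn-in period of fixed length, every arm $k$ satisfies
\begin{equation}\label{eq:rule}
N_{m,k}>m\hat\rho_{m,k}\quad\Longrightarrow\quad p_{m+1,k}\le\alpha\hat\rho_{m,k}.
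\end{equation}
\end{definition}

We call arm $k$ \emph{over-sampled} at time $m$ if $N_{m,k}>m\hat\rho_{m,k}$, and \emph{under-sampled} otherwise. The probability removed from over-sampled arms may be shared among the others in any way. ERADE and the design of \citet{AHZ25} are examples.

\section{Asymptotic Analysis of $\alpha$RTS}\label{sec:main}

\subsection{Main Asymptotic Results}

Let $I_k$ consist of $\theta_k$ and all values that the estimators $\hat\theta_{m,k}$ can take, and let $I=I_1\times\dots\times I_K$.

\begin{description}
\item[Condition A] Each variance $V_k=\operatorname{Var}(\xi_{1,k})$ is finite.
\item[Condition B] The set $\mathcal H$ is open and contains $I$. The function $\rho$ is continuous on $\mathcal H$, differentiable at $\Theta$, and maps $I$ into $(0,1)^K$.
\end{description}

These are the conditions of \citet{YDK26}, except that they require $\rho$ to be twice differentiable on $\mathcal H$. Our smoothness assumption is that of \citet{Zhang26}. The next two statements therefore contain Theorems 4.1 and 4.2 of \citet{YDK26}.

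\begin{theorem}[Consistency and rates]\label{thm:lln}
Under Conditions A and B, every $\alpha$RTS satisfies, almost surely,
\[
\frac{N_n}{n}\to v,\qquad
\hat\Theta_n-\Theta=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big),\qquad
n(\hat\rho_n-v)=O\big(\sqrt{n\log\log n}\big).
\]
\end{theorem}

\begin{theorem}[Tracking and normality]\label{thm:clt}
Let $G$ be the Jacobian matrix of $\rho$ at $\Theta$, and let $V=\operatorname{diag}(V_1/v_1,\dots,V_K/v_K)$. Under Conditions A and B, every $\alpha$RTS has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The counts satisfy
\begin{align}
\|N_n-n\hat\rho_n\|&=o_P(\sqrt n),\label{eq:r1}\\
\|N_n-n\hat\rho_n\|&=O\big(\sqrt{n\log\log n}\big)\quad\text{a.s.},\label{eq:r2}\\
\|N_n-nv\|&=O\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}\label{eq:r3}
\end{align}
\item The estimators and the proportions are asymptotically normal:
\begin{align}
\sqrt n(\hat\Theta_n-\Theta)&\tod\mathcal N(0,V),\label{eq:r4}\\
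\sqrt n\begin{pmatrix}N_n/n-v\\ \hat\rho_n-v\end{pmatrix}
&\tod\mathcal N\left(0,\begin{pmatrix}GVG^\top&GVG^\top\\ GVG^\top&GVG^\top\end{pmatrix}\right).\label{eq:r5}
\end{align}
\end{enumerate}
\end{theorem}

For regular one-parameter exponential families indexed by their means, $GVG^\top$ is the lower bound of \citet{HRZ06}; see \citet[Remark 4.3]{YDK26}. This is the sense in which the designs are efficient.

\subsection{Proof Sketch}

The allocation rule enters the proof only through the following lemma, which concerns one arm and makes no assumption on the responses.

\begin{lemma}[Comparison with a recent target]\label{lem:lag}
Fix a RAR procedure, an arm $k$ and $\alpha\in[0,1)$. Let $(r_m)_{m\ge0}$ be real random variables. Suppose that, almost surely, $r_m$ converges to a possibly random limit $u>0$ and
\begin{equation}\label{eq:rule-r}
N_{m,k}>mr_m\quad\Longrightarrow\quad p_{m+1,k}\le\alpha r_m
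\end{equation}
holds for all large $m$. Let $\ell_n=\max\{0\le m\le n: N_{m,k}\le mr_m\}$. Then, almost surely,
\[
\frac{\ell_n}{n}\to1\qquad\text{and}\qquad
\frac{N_{n,k}}{n}\le r_{\ell_n}+O\Big(\frac{\log n}{n}\Big).
\]
\end{lemma}

The reason is that after time $\ell_n$ the count grows at rate at most about $\alpha u$, yet stays above $mr_m=mu+o(m)$. This cannot last for a positive fraction of the trial.

Under any design, $\hat\rho_m$ has a limit with positive coordinates. So the lemma applies to each arm with $r_m=\hat\rho_{m,k}$. Writing $\ell_{n,k}$ for the resulting times and summing over arms, we will obtain
\begin{equation}\label{eq:key}
\Big\|\frac{N_n}{n}-\hat\rho_n\Big\|\le2\sum_{k=1}^K\big\|\hat\rho_{\ell_{n,k}}-\hat\rho_n\big\|+O\Big(\frac{\log n}{n}\Big),
\qquad \frac{\ell_{n,k}}{n}\to1\qquad\text{a.s.}
\end{equation}

It remains to compare the estimator with itself at two nearby times. By Lemma~\ref{lem:walks}, there are independent random walks $S_1,\dots,S_K$, the steps of $S_k$ being distributed as $\xi_{1,k}-\theta_k$, such that
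\begin{equation}\label{eq:walk}
\hat\theta_{n,k}-\theta_k=\frac{S_k(N_{n,k})+\theta_{0,k}-\theta_k}{N_{n,k}+1}.
\end{equation}
The strong law and the law of the iterated logarithm for these walks, inserted in \eqref{eq:key}, give all the almost sure statements. The others come from the next lemma.

\begin{lemma}[Anscombe's argument]\label{lem:anscombe}
Assume Condition A, and suppose that $N_n/n\to v\in(0,1)^K$ a.s. Define $Z_{n,k}=S_k(\lfloor nv_k\rfloor)/(v_k\sqrt n)$. Then $Z_n\tod\mathcal N(0,V)$, and
\[
\sqrt n(\hat\Theta_{\tau_n}-\Theta)=Z_n+o_P(1)
\]
for all random integers $\tau_n\ge0$, stopping times or not, such that $\tau_n/n\to1$ a.s.
\end{lemma}

The vector $Z_n$ is the same for $\tau_n=n$ and for $\tau_n=\ell_{n,k}$. It therefore cancels on the right of \eqref{eq:key}, which leaves $o_P(n^{-1/2})$.

\begin{remark}[Other estimators]
The proofs also apply to an estimator $\hat\theta_{n,k}$ that changes only when arm $k$ is drawn and has the Bahadur representation $\hat\theta_{n,k}-\theta_k=S_k(N_{n,k})/N_{n,k}+o(N_{n,k}^{-1/2})$ a.s.\ on $\{N_{n,k}\to\infty\}$. One uses this representation in place of \eqref{eq:walk}.
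\end{remark}

\section{$\alpha$RTS with Forced Exploration ($\alpha$RTS-FE)}\label{sec:fe}

\begin{definition}
Let $\alpha\in[0,1)$, and let $h:\mathbb N\to\mathbb R$ satisfy $h(m)\to\infty$ and $h(m)=o(m)$. An $\alpha$RTS-FE assigns patient $m+1$ uniformly among the least sampled arms when $\min_kN_{m,k}\le h(m)$, and obeys \eqref{eq:rule} otherwise.
\end{definition}

\citet{YDK26} require $h(m)=o(\sqrt m)$. The weaker condition above also admits the threshold $(\sqrt m-K/2)^+$ used in the D-Tracking rule of \citet{GK16}.

\subsection{Preservation of Asymptotic Properties}

Under Condition B, an over-sampled arm is eventually too large to be forced. This gives Theorem~5.1 of \citet{YDK26} with no new estimate.

\begin{theorem}\label{thm:fe}
Under Conditions A and B, the conclusions of Theorems~\ref{thm:lln} and~\ref{thm:clt} hold for every $\alpha$RTS-FE.
\end{theorem}

\subsection{Sparse Targets}

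When some $v_k$ vanish, Lemma~\ref{lem:lag} can be applied with a constant sequence $r_m$. This recovers Theorem~5.2 of \citet{YDK26}, with the rate read coordinatewise and with the continuity used in their proof stated as a hypothesis.

\begin{theorem}\label{thm:sparse}
Assume Condition A, and let $\rho$ be defined on $\mathbb R^K$ and continuous at $\Theta$. For every $\alpha$RTS-FE and every $k$, almost surely,
\[
N_{n,k}\to\infty,\qquad \frac{N_{n,k}}{n}\to v_k,\qquad
\hat\theta_{n,k}-\theta_k=O\bigg(\sqrt{\frac{\log\log N_{n,k}}{N_{n,k}}}\bigg).
\]
\end{theorem}

\begin{remark}[Normality under sparsity]\label{rem:sparse}
Lemma~4.5 of \citet{YDK26} asserts that $\sqrt{N_{n,k}}(\hat\theta_{n,k}-\theta_k)\tod\mathcal N(0,V_k)$ as soon as all counts tend to infinity, and their Corollary~5.3 applies this to sparse targets. We use neither statement. Both need a further hypothesis, as the example in Appendix~\ref{app:example} shows. The main theorems are unaffected, since there $N_{n,k}/n$ has a positive deterministic limit.
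\end{remark}

\section{Conclusion}

Under an $\alpha$RTS, the share of each arm is bounded by a recent value of its estimated target, up to $O(\log n/n)$. Since both the shares and the targets sum to one, the allocation inherits the limit theorems of the estimator. The argument uses the fixed gap between $\alpha$ and $1$. It does not cover the designs of \citet{Zhang26} whose correction vanishes as the allocation approaches the target.

\appendix

\section{Supporting Proofs for $\alpha$RTS}\label{app:rts}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
We drop the index $k$. The time $\ell_n$ is well defined because $N_0=0$. The martingale $M_n=\sum_{m=1}^n(X_m-p_m)$ has increments bounded by $1$. By the Azuma--Hoeffding inequality, for each $0\le m<n$ the bound
\[
M_n-M_m\le\sqrt{6(n-m)\log n}
\]
fails with probability at most $n^{-3}$. By the Borel--Cantelli lemma, almost surely it holds for all large $n$ and all $m\le n$. Fix an outcome for which this and the hypotheses hold. The rest of the proof is deterministic.

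Choose $a,b$ with $\alpha u<a<b<u$, and an integer $T$ such that \eqref{eq:rule-r} and $\alpha r_m\le a$ hold for $m\ge T$. Write $\ell=\ell_n$ and $d=n-\ell$. By definition, $N_\ell\le\ell r_\ell$ and $N_m>mr_m$ for $\ell<m\le n$. Hence $p_{m+1}\le a$ for $\ell\le m<n$, except possibly when $m=\ell$ or $m<T$. For large $n$ we get
\begin{align}
N_n=N_\ell+\sum_{m=\ell}^{n-1}p_{m+1}+M_n-M_\ell
&\le\ell r_\ell+ad+T+1+\sqrt{6d\log n}\notag\\
&\le\ell r_\ell+bd+O(\log n),\label{eq:one}
\end{align}
where the last step uses $\sqrt{6d\log n}\le(b-a)d+\frac{3\log n}{2(b-a)}$.

Both claims follow from \eqref{eq:one}. Since $r_m\to u$, we have $\max_{m\le n}m|r_m-u|=o(n)$, so $\ell r_\ell=\ell u+o(n)$. If $d>0$, then $N_n>nr_n=nu+o(n)$, and \eqref{eq:one} gives $(u-b)d\le o(n)$. Thus $\ell_n/n\to1$. In particular $r_\ell\ge b$ for large $n$, and then \eqref{eq:one} gives $N_n\le nr_\ell+O(\log n)$.
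\end{proof}

\subsection{Proof of Theorem~\ref{thm:lln}}\label{app:lln}

Consider first an arbitrary RAR procedure. Almost surely, either $N_{n,k}\to\infty$, and then $\hat\theta_{n,k}\to\theta_k$ by \eqref{eq:walk} and the strong law, or $\hat\theta_{n,k}$ is eventually constant. So $\hat\Theta_n$ converges to a point of $I$, and Condition B gives a random vector $u$ such that
\begin{equation}\label{eq:limit}
\hat\rho_n\to u\in(0,1)^K\quad\text{a.s.}
\end{equation}

For an $\alpha$RTS, \eqref{eq:rule} and \eqref{eq:limit} allow us to apply Lemma~\ref{lem:lag} with $r_m=\hat\rho_{m,k}$. Almost surely, $\ell_{n,k}/n\to1$ and
\[
\frac{N_{n,k}}{n}-\hat\rho_{n,k}\le\big\|\hat\rho_{\ell_{n,k}}-\hat\rho_n\big\|+O\Big(\frac{\log n}{n}\Big).
\]
Any two probability vectors satisfy $\|x-y\|=2\sum_k(x_k-y_k)^+$, so \eqref{eq:key} follows.

By \eqref{eq:key} and \eqref{eq:limit}, $N_n/n\to u$ a.s. Every count therefore tends to infinity, so $\hat\Theta_n\to\Theta$ and $u=v$. Let $\lambda_n=\sqrt{(\log\log n)/n}$. Since $N_{n,k}\sim nv_k$, the law of the iterated logarithm and \eqref{eq:walk} give $\hat\Theta_n-\Theta=O(\lambda_n)$ a.s. Differentiability at $\Theta$ then gives $\hat\rho_n-v=O(\lambda_n)$ a.s. \qed

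\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}[Proof of Lemma~\ref{lem:anscombe}]
The coordinates of $Z_n$ are independent, and $Z_{n,k}\tod\mathcal N(0,V_k/v_k)$ by the central limit theorem. Fix $k$, and put $j_n=\lfloor nv_k\rfloor$ and $J_n=N_{\tau_n,k}$. Then $J_n/n\to v_k$ a.s. Apply Kolmogorov's inequality to the steps of $S_k$ after $j_n$, and to the steps up to $j_n$ in reverse order. For $\varepsilon>0$ and $0<\delta<v_k$, this gives
\[
\Prob\big(|S_k(J_n)-S_k(j_n)|>\varepsilon\sqrt n\big)\le\Prob\big(|J_n-j_n|>\delta n\big)+\frac{2\delta V_k}{\varepsilon^2}.
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $S_k(J_n)=S_k(j_n)+o_P(\sqrt n)$. By \eqref{eq:walk} and the tightness of $Z_{n,k}$,
\[
\sqrt n(\hat\theta_{\tau_n,k}-\theta_k)=\frac{nv_k}{J_n+1}\big(Z_{n,k}+o_P(1)\big)=Z_{n,k}+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
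Almost surely, $\hat\rho_n-v=O(\lambda_n)$ and $\lambda_{\ell_{n,k}}\sim\lambda_n$. So the bound in \eqref{eq:key} is $O(\lambda_n)$, which proves \eqref{eq:r2} and then \eqref{eq:r3}.

By Theorem~\ref{thm:lln}, Lemma~\ref{lem:anscombe} applies. Taking $\tau_n=n$ gives \eqref{eq:r4}. Since $\rho(z)-v=G(z-\Theta)+o(\|z-\Theta\|)$ and $Z_n$ is tight, the lemma also gives
\[
\sqrt n(\hat\rho_{\tau_n}-v)=GZ_n+o_P(1)
\]
for $\tau_n=n$ and for each $\tau_n=\ell_{n,k}$. Subtracting, $\hat\rho_{\ell_{n,k}}-\hat\rho_n=o_P(n^{-1/2})$, and \eqref{eq:key} yields \eqref{eq:r1}. Hence $\sqrt n(N_n/n-v)$ and $\sqrt n(\hat\rho_n-v)$ both equal $GZ_n+o_P(1)$, which proves \eqref{eq:r5}.
\end{proof}

\section{Supporting Proofs for $\alpha$RTS-FE}\label{app:fe}

A forced step never selects an arm with $N_{m,k}>h(m)$. Every $\alpha$RTS-FE therefore satisfies
\begin{equation}\label{eq:rule-fe}
N_{m,k}>\max\{h(m),\,m\hat\rho_{m,k}\}\quad\Longrightarrow\quad p_{m+1,k}\le\alpha\hat\rho_{m,k}.
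\end{equation}

\subsection{Proof of Theorem~\ref{thm:fe}}

The limit \eqref{eq:limit} holds for any procedure, and $h(m)=o(m)$. So, almost surely, for all large $m$ we have $h(m)\le m\hat\rho_{m,k}$, and \eqref{eq:rule-fe} reduces to \eqref{eq:rule}. This is all that Appendix~\ref{app:rts} uses about the design. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Suppose that the set $F$ of arms drawn finitely often is nonempty. For all large $m$, the least sampled arms then belong to $F$ and have counts below $h(m)$. Every later patient receives an arm of $F$, which is absurd. So all counts tend to infinity a.s. The law of the iterated logarithm and \eqref{eq:walk} give the stated rate, and $\hat\rho_m\to v$ a.s.\ by continuity.

Fix $\varepsilon>0$. By \eqref{eq:rule-fe}, the constant sequence $r_m=v_k+\varepsilon$ satisfies \eqref{eq:rule-r} for all large $m$. Lemma~\ref{lem:lag} gives $\limsup_nN_{n,k}/n\le v_k+\varepsilon$ a.s. Let $\varepsilon\to0$ along a sequence. Since $N_n/n$ and $v$ are probability vectors, $N_n/n\to v$ a.s. \qed

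\subsection{The Example for Remark~\ref{rem:sparse}}\label{app:example}

Take $K=2$, responses uniform on $\{-1,1\}$, $\theta_{0,k}=0$ and $\rho_1(z)=1-\rho_2(z)=z_1^2/(1+z_1^2)$. Consider an $\alpha$RTS-FE with $\alpha=0$ and $h(m)=\lfloor\log_2\max(m,1)\rfloor$. Both counts tend to infinity by Theorem~\ref{thm:sparse}. Let $\sigma_j=\min\{i>j:S_1(i)=0\}$. By the arcsine law, $\Prob(\sigma_j\le j^2)\to1$.

If $m<2^{j+1}$ and $N_{m,1}=\sigma_j$, then $\hat\rho_{m,1}=0$, and \eqref{eq:rule-fe} shows that arm 1 is not drawn. So $N_{m,1}\le\sigma_j$ up to time $2^{j+1}$.

Now let $j$ be large, and suppose that $\sigma_j\le j^2$, $2^j\le m<2^{j+1}$ and $N_{m,1}<\sigma_j$. Then $N_{m,2}>j=h(m)$. If $N_{m,1}\le j$, arm 1 is forced. Otherwise $|S_1(N_{m,1})|\ge1$, so $|\hat\theta_{m,1}|\ge j^{-2}$ and
\[
m\hat\rho_{m,1}\ge\frac{2^j}{1+j^4}>N_{m,1}.
\]
Arm 2 is then over-sampled, and again arm 1 is drawn.

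Consequently, on $\{\sigma_j\le j^2\}$ we have $N_{n,1}=\sigma_j$ at $n=2^{j+1}$. Along these times, $\sqrt{N_{n,1}}(\hat\theta_{n,1}-\theta_1)=0$ with probability tending to one, although $V_1=1$.

\section{Technical Lemmas}\label{app:tech}

\subsection{Classical Results}

We use the following facts; see \citet{Durrett19} where no other source is given.
\begin{enumerate}[label=(\roman*)]
\item If $M$ is a martingale with increments bounded by $1$ in absolute value, then $\Prob(M_n-M_m\ge x)\le e^{-x^2/(2(n-m))}$ for $m<n$ and $x\ge0$. This is the Azuma--Hoeffding inequality \citep{Azuma67}.
\item Let $S(j)$ be the partial sums of i.i.d.\ centered variables with finite variance $s^2$. Then $S(j)/j\to0$ a.s.\ (strong law), $S(j)=O(\sqrt{j\log\log j})$ a.s.\ \citep{HW41}, and $S(j)/\sqrt j\tod\mathcal N(0,s^2)$ (central limit theorem). Moreover, $\Prob(\max_{i\le j}|S(i)|\ge x)\le js^2/x^2$ for $x>0$ (Kolmogorov's inequality).
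\item If $L_j$ is the last zero up to time $j$ of a simple symmetric random walk, then $L_j/j$ converges in distribution to the arcsine law, which has no atom at $0$. This is needed only in Appendix~\ref{app:example}.
\end{enumerate}

\subsection{Reduction to Independent Random Walks}

The following lemma is known \citep{Doob36,MP00}. We include a proof for completeness. Combined with \eqref{eq:est}, it gives \eqref{eq:walk}.

\begin{lemma}\label{lem:walks}
For any RAR procedure there exist, on a possibly enlarged probability space, independent variables $(Y_{i,k})_{i\ge1,\,k\in[K]}$ such that $Y_{i,k}$ has the law of $\xi_{1,k}$ and the walks $S_k(j)=\sum_{i\le j}(Y_{i,k}-\theta_k)$ satisfy
\[
\sum_{m\le n}X_{m,k}(\xi_{m,k}-\theta_k)=S_k(N_{n,k})\qquad\text{for all $n$ and $k$.}
\]
\end{lemma}

\begin{proof}
Let $Y_{i,k}$ be the $i$th response observed on arm $k$. If there is none, let it be a fresh copy of $\xi_{1,k}$, independent of everything else. The displayed identity then holds by construction.

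Take bounded Borel functions $f_{i,k}$ with $\E f_{i,k}(\xi_{1,k})=1$, all but finitely many of them equal to the constant $1$. The products $W_n=\prod_k\prod_{i\le N_{n,k}}f_{i,k}(Y_{i,k})$ satisfy
\[
W_0=1,\qquad W_{n+1}=W_n\sum_kX_{n+1,k}\,f_{N_{n,k}+1,k}(\xi_{n+1,k}).
\]
Since $\xi_{n+1}$ is independent of $\F_n\vee\sigma(X_{n+1})$, they form a bounded martingale. Integrating out the fresh copies gives
\[
\E\prod_{i,k}f_{i,k}(Y_{i,k})=\E\lim_nW_n=1=\prod_{i,k}\E f_{i,k}(\xi_{1,k}).
\]
Every bounded Borel function is a linear combination of such functions of mean one. By multilinearity, the first and last expressions are equal without the normalization $\E f_{i,k}(\xi_{1,k})=1$. So the $Y_{i,k}$ are independent, with the stated laws.
\end{proof}

\end{document}
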